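# Redundancy of Action-Dependent Source Coding with Closed-Loop Actions and Local Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast codes for source coding with action-dependent side information can approach the rate-distortion-cost function under average distortion and cost constraints. Alphabets are finite, both budgets are positive, each measurement channel has an output that is possible under every source letter, and binning is assumed to lower the rate.

If the actions depend only on the message, the redundancy at blocklength $n$ is $\Theta(\sqrt{\ln n/n})$. Letting them depend on earlier measurements leaves the rate-distortion-cost function unchanged. It nevertheless lowers the redundancy to $O(1/\sqrt n)$ whenever some action is more informative than those of an optimal design. This order is optimal under a nondegeneracy condition, which holds for the erasure example of Trillingsgaard et al. In a degenerate binary example the redundancy falls to $O(\ln n/n)$.

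For actions that depend only on the message, we also find how many measurements a decoder of any blocklength has to read per symbol to come within $\varepsilon$ of the limit. The answer is $\Theta(\varepsilon^{-2})$ on average and $\Theta(\varepsilon^{-2}\ln(1/\varepsilon))$ in the worst case.

## I. Introduction

Permuter and Weissman [1] extended the Wyner-Ziv problem [3] to a decoder that chooses, and pays for, its measurements of the source. Trillingsgaard, Simeone, Popovski and Larsen [2] expressed the resulting rate-distortion-cost function through Shannon strategies. They also built finite-length codes and assessed them by their distance from this function. This paper asks how small that distance, the *redundancy*, can be.

Without side information, the redundancy under average distortion is typically of order $\ln n/n$ [4], [5]. With decoder side information, second-order results concern the excess-distortion probability [6]–[8] or the block error probability [9]. Their converses do not apply to averages, where a good block can compensate for a bad one. The closest converse for average distortion appears to be the $n^{-1/2}$ bound of Kochman, Ordentlich and Polyanskiy [10] for a binary joint source-channel problem.

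Our results assume positive budgets, measurement channels that each have an output possible under all source letters, and a strict gain from binning.

The first contribution concerns *closed-loop* actions, which may depend on earlier measurements. They do not lower the rate-distortion-cost function [11]. We show that they change the order of the redundancy. With the *open-loop* actions of [1], [2], it is $\Theta(\sqrt{\ln n/n})$. With closed-loop actions it is $O(1/\sqrt n)$ if a more informative action is available, and no smaller order is possible in nondegenerate problems. The code hides the description of a few final segments behind the main codeword, and a decoder in difficulty gives up some of these segments to test its candidates. The effect resembles that of stop feedback [12], although nothing is fed back to the encoder.

The second contribution concerns open-loop codes whose decoders read few measurements per reconstructed symbol, as in random access or in message passing with few iterations. Local decoding without side information was studied in [13]. We prove that the least average number of reads at redundancy $\varepsilon$ is $\Theta(\varepsilon^{-2})$, even if the message is read for free. In contrast, one read suffices when binning brings no gain.

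The converses rest on a structural fact: the encoder of a nearly optimal code can predict the decoder's Shannon strategies by running the decoder on simulated measurements. For open-loop codes we combine it with two ideas from channel coding, namely differentiation along a family of channels [16] and a change of measure on a decoding neighborhood [14]. The local code uses Elias's iterated parity construction [17].

Section II describes the model and Section III states the results. Section IV proves the converses, Section V constructs the codes, and Section VI treats two examples.

### A. Notation

Logarithms are natural, $h$ is the binary entropy function, and $D_{KL}$ is the Kullback-Leibler divergence. We write $Y_{\sim i}$ for $Y^n$ without its $i$-th entry, and $\pi W$ for the output pmf of a channel $W$ with input pmf $\pi$. The letters $K$ and $c$ denote positive constants that depend only on the model and the budgets. They may change from line to line.

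## II. Background

### A. System Model

All alphabets are finite, and $X^n$ is i.i.d. with a positive pmf $P_X$. A code of rate $R'$ maps $X^n$ to a message $M$ taking at most $e^{nR'}$ values. At time $i$ the decoder takes an action $A_i$ and receives $Y_i$ through the memoryless channel $W_{A_i}(\cdot|X_i)$. The estimate $\hat X^n$ is a function of $(M,Y^n)$. We require
$$\mathbb E\sum_i d(X_i,\hat X_i)\le nD,\qquad \mathbb E\sum_i\Delta(A_i)\le nC. \tag{1}$$
As in [2], $d$ and $\Delta$ are nonnegative, every letter has a reconstruction of zero distortion, and some action has zero cost.

A code is *open-loop* if $A^n$ is a function of $M$, and *closed-loop* if each $A_i$ is a function of $(M,Y^{i-1})$. The least rates satisfying (1) are denoted $R_n^{\rm ol}$ and $R_n^{\rm cl}$.

In an open-loop code, regard each $\hat X_i$ as computed by a decision tree that depends on $M$ and reads entries of $Y^n$ adaptively. The code has *locality* $\ell$ if all trees have depth at most $\ell$. It has *average locality* $\ell$ if the expected number of reads, averaged over $i$, is at most $\ell$. Let $R^{\rm loc}(\ell)$ and $R^{\rm av}(\ell)$ be the infima of the rates of such codes, subject to (1), over all $n$.

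### B. Rate-Distortion-Cost Function

Let $\mathcal Y_a$ be the set of possible outputs of $W_a$. A *Shannon strategy* $t\in\mathcal T$ consists of an action $a(t)$ and a map $y\mapsto t(y)$ from $\mathcal Y_{a(t)}$ to reconstructions. Put $d_t(x)=\sum_yW_{a(t)}(y|x)d(x,t(y))$.

For a pmf $\rho$ of $(X,T)$, let $A=a(T)$ and $Y\sim W_A(\cdot|X)$, and define
$$d(\rho)=\mathbb E\,d_T(X),\qquad \Delta(\rho)=\mathbb E\,\Delta(A),\qquad G(\rho)=H(X|T,Y)+I(X;Y|A).$$
Call $\rho$ a *test channel* if its $X$-marginal is $P_X$. Its rate is
$$I(\rho)=H(P_X)-G(\rho)=I(X;T)-I(T;Y|A).$$
By [1, Theorem 1] and [2, Proposition 1], the rate-distortion-cost function $R=R(D,C)$ is the minimum of $I(\rho)$ over test channels with $d(\rho)\le D$ and $\Delta(\rho)\le C$. A minimizer is called *optimal*.

Let $R_c$ be the minimum of $I(X;T)$ under the same constraints. This is the rate achieved without binning, or with causal side information [1], [15]. Unless stated otherwise, we assume the following.

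- **(S1)** For each action $a$ there is an output $y_a$ with $W_a(y_a|x)>0$ for all $x$.
- **(S2)** $D>0$ and $C>0$.
- **(S3)** $R<R_c$.

Condition (S1) covers positive channels, erasure channels and the absence of a measurement. The assumptions imply $R>0$. Indeed, if $I(\rho)=0$, then $I(X;A)=I(X;T|Y,A)=0$, and conditioning on $Y=y_A$ gives $I(X;T)=0$.

Finally, define
$$V(\rho)=\mathbb E\,\mathrm{Var}\Big(\ln\frac{\rho(Y|T)}{\rho(Y|A)}\,\Big|\,X,T\Big),\qquad V=\min_{\rho\ \rm optimal}V(\rho).$$

### C. Tight Strategies

Let $H_{\pi,a}(X|Y)$ be the conditional entropy for input $\pi$ and channel $W_a$.

**Lemma 1.** There exist $\lambda>0$, $\mu\ge0$, a function $r$ on $\mathcal X$ and positive pmfs $Q_a$ on $\mathcal Y_a$ such that
$$\mathbb E_{P_X}r(X)+\lambda D+\mu C=H(P_X)-R \tag{2}$$
and, for every strategy $t$ with action $a$ and every pmf $\pi$,
$$\gamma(t,\pi):=\sum_x\pi(x)\varphi_t(x)-H_{\pi,a}(X|Y)\ge0,$$
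where $\varphi_t(x)=r(x)+\lambda d_t(x)+\mu\Delta(a)-D_{KL}(W_a(\cdot|x)\|Q_a)$.

For any such variables, $\gamma(t,\cdot)$ has at most one zero $\pi_t$. If it exists, it is positive, and
$$\varphi_t(x)=-\sum_yW_a(y|x)\ln p_t(x|y),\qquad p_t(x|y):=\frac{\pi_t(x)W_a(y|x)}{(\pi_tW_a)(y)}. \tag{3}$$

*Proof.* See Appendix A. ∎

Call $t$ *tight* if this zero exists. By (3), tight strategies with the same pair $(a(t),\pi_t)$ have the same $\varphi_t$, and hence the same $d_t$. Fix one representative $[t]$ for each such pair. For tight $t$ with action $a$, put
$$\imath_t(y)=\ln\frac{(\pi_tW_a)(y)}{Q_a(y)},\qquad v(x,t)=\mathrm{Var}_{W_a(\cdot|x)}\,\imath_t(Y).$$
For other $t$, put $[t]=t$ and $\imath_t=v(\cdot,t)=0$, let $\pi_t$ be uniform, and define $p_t$ as in (3).

Every pmf $\rho$ of $(X,T)$ satisfies
$$\mathbb E_\rho r(X)+\lambda d(\rho)+\mu\Delta(\rho)-G(\rho)=\sum_t\rho(t)\gamma(t,\rho_{X|t})+\sum_a\rho(a)D_{KL}(\rho_{Y|a}\|Q_a). \tag{4}$$
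For an optimal test channel, (2) makes the left side at most zero. Such a channel therefore uses only tight strategies, with $\rho_{X|t}=\pi_t$ and $\rho_{Y|a}=Q_a$, and $V(\rho)=\mathbb E_\rho v(X,T)$.

It follows that $V>0$. If $V(\rho)=0$, each $\imath_t$ in use is constant on the support of every $W_a(\cdot|x)$, and hence constant by (S1). Then $I(T;Y|A)=0$, contrary to (S3).

## III. Redundancy Theorems

**Theorem 1 (open-loop actions).** Under (S1)–(S3),
$$R_n^{\rm ol}-R=\Theta\big(\sqrt{\ln n/n}\big).$$
If there is only one action, or if $(D,C)$ is an extreme point of $\{(D',C'):R(D',C')\le R\}$, then $R_n^{\rm ol}-R=(1+o(1))\sqrt{V\ln n/n}$.

Call the problem *nondegenerate* if, for some choice of the variables in Lemma 1, all tight $t,t'$ satisfy:

- **(N1)** If $a(t)\ne a(t')$, then $\pi_t\ne\pi_{t'}$.
- **(N2)** If $a(t)=a(t')$ and $t(y)=t'(y)$, then $p_t(\cdot|y)=p_{t'}(\cdot|y)$.

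For an action $b$, let $Y_b$ be the output of $W_b$ with input $X$.

**Theorem 2 (closed-loop actions).** Assume (S1)–(S3).

1. If $I(T;Y_b)>I(T;Y|A)$ for some optimal test channel and some action $b$, then $R_n^{\rm cl}-R=O(1/\sqrt n)$.
2. If the problem is nondegenerate, then $R_n^{\rm cl}-R\ge c/\sqrt n$ for all large $n$.

*Remark.* Part 1 needs a hypothesis, since $R_n^{\rm cl}=R_n^{\rm ol}$ when there is one action. Proposition 2 shows that (N1) cannot be dropped from part 2.

**Theorem 3 (local decoders).** Under (S1)–(S3), as $\ell\to\infty$,
$$R^{\rm av}(\ell)-R=\Theta\big(1/\sqrt\ell\big),\qquad R^{\rm loc}(\ell)-R=\Theta\big(\sqrt{\ln\ell/\ell}\big).$$

*Remark.* If (S3) fails, then $R^{\rm loc}(1)=R$: use an ordinary rate-distortion code with reproduction alphabet $\mathcal T$ and output $T_i(Y_i)$. So under (S1) and (S2), either one read per symbol suffices or order $\varepsilon^{-2}$ reads are necessary.

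## IV. Converse Bounds

An *$\varepsilon$-code* is a code that satisfies (1) with rate at most $R+\varepsilon$.

### A. An Identity for the Redundancy

Generate a table of responses $Y_{i,a}\sim W_a(\cdot|X_i)$, independent given $(X^n,M)$, and let $Y_i=Y_{i,A_i}$. The decoder's strategy $T_i$ has action $A_i$, and $T_i(y)$ is the value of $\hat X_i$ when $Y_{i,A_i}$ is replaced by $y$ and the decoder is run to the end. Thus $T_i$ depends only on $M$, $Y^{i-1}$ and the later rows of the table, and $\mathbb E\,d(X_i,\hat X_i)=\mathbb E\,d_{T_i}(X_i)$.

Let $\eta_i$ be the posterior pmf of $X_i$ given $(M,Y^{i-1},X_{i+1}^n)$. Define the nonnegative quantities
$$\Gamma=\sum_i\mathbb E\,\gamma(T_i,\eta_i),\qquad \Psi=\sum_i\mathbb E\,D_{KL}(P_{Y_i|M,Y^{i-1}}\|Q_{A_i}).$$
Let $\bar\rho$ be the average over $i$ of the law of $(X_i,[T_i])$.

**Lemma 2.** For any joint law of $(X^n,M)$ and any closed-loop decoder,
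$$\Gamma=\sum_i\mathbb E\,\varphi_{T_i}(X_i)-H(X^n|M,Y^n), \tag{5}$$
$$H(X^n|M)\le nG(\bar\rho). \tag{6}$$
For an $\varepsilon$-code on the i.i.d. source, $\Gamma+\Psi\le n\varepsilon$.

*Proof.* Given $X_{i+1}^n$, the later rows of the table are independent of $(X^i,M,Y^i)$. Hence $\eta_i$ remains the posterior of $X_i$ when $T_i$ is also given, and
$$H(X_i|M,Y^n,X_{i+1}^n)=\mathbb E\,H_{\eta_i,A_i}(X|Y).$$
Summing over $i$ gives (5). The chain rule also gives
$$I(X^n;Y^n|M)=\sum_i\mathbb E\,D_{KL}(W_{A_i}(\cdot|X_i)\|Q_{A_i})-\Psi.$$
Therefore
$$\Gamma+\Psi=n\big[\mathbb E_{\bar\rho}r(X)+\lambda d(\bar\rho)+\mu\Delta(\bar\rho)\big]-H(X^n|M).$$
By convexity of $\gamma(t,\cdot)$ and of divergence, $\Gamma+\Psi$ is at least $n$ times the right side of (4) at $\bar\rho$. This proves (6). The last claim follows from (1), (2) and $H(X^n|M)\ge n(H(P_X)-R-\varepsilon)$. ∎

### B. Predicting the Decoder

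Run the decoder a second time with the same $(X^n,M)$ and an independent table. Mark this run by primes, and put
$$U_i=[T_i'],\qquad F_i=\{U_i\text{ is not tight, or }[T_i]\ne U_i\}.$$

**Lemma 3.** Every open-loop $\varepsilon$-code satisfies $\sum_i\mathbb P(F_i)\le Kn\varepsilon$. So does every closed-loop $\varepsilon$-code if the problem is nondegenerate.

*Proof.* For a strategy that is not tight, $\gamma(t,\cdot)\ge c$. Hence
$$\sum_i\mathbb P(T_i\text{ is not tight})\le Kn\varepsilon. \tag{7}$$

Define pmfs $q_i$ on $\mathcal X$ as functions of $(M,Y^n)$. In the open-loop case $T_i$ is such a function, and we take $q_i=p_{T_i}(\cdot|Y_i)$. In the closed-loop case take $q_i=p_t(\cdot|Y_i)$, where $a(t)=A_i$, $t(Y_i)=\hat X_i$, and $t$ is chosen tight if possible. In both cases $q_i=p_{T_i}(\cdot|Y_i)$ whenever $T_i$ is tight, by (N2) in the second. Also $-\ln q_i(X_i)$ is bounded. By (3), (5) and (7),
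$$\mathbb E\,D_{KL}\Big(P_{X^n|M,Y^n}\Big\|\prod_iq_i\Big)\le Kn\varepsilon. \tag{8}$$

Update both arguments of this divergence by Bayes' rule with the observation $Y'^n$, whose likelihood is $\prod_iW_{A_i'}(Y_i'|x_i)$. By the chain rule, the expected divergence does not increase. The second argument remains a product, with factors
$$\tilde q_i(x)\propto q_i(x)W_{A'_i}(Y_i'|x).$$
Divergence from a product dominates the sum of the marginal divergences, so
$$\sum_i\mathbb E\,D_{KL}(P_{X_i|M,Y^n,Y'^n}\|\tilde q_i)\le Kn\varepsilon.$$
Exchanging the two runs gives the same bound, with the same first argument, for pmfs $\tilde q_i'$. Pinsker's inequality yields
$$\sum_i\mathbb E\|\tilde q_i-\tilde q_i'\|_1^2\le Kn\varepsilon.$$

Given $(X^n,T_i,T_i')$, the event $\{Y_i=y_{A_i},\,Y_i'=y_{A_i'}\}$ has probability at least $c$, by (S1). On this event, if both strategies are tight, then $\tilde q_i\propto\pi_{T_i}w$ and $\tilde q_i'\propto\pi_{T_i'}w$ for the same positive function $w$. These pmfs are at distance at least $c$ unless $\pi_{T_i}=\pi_{T_i'}$.

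When $\pi_{T_i}=\pi_{T_i'}$, the actions also agree. This is automatic in open loop and follows from (N1) in closed loop. Together with (7), this proves the lemma. ∎

For later use, write
$$v_i=v(X_i,U_i),\qquad \hat V=\frac1n\sum_iv_i,\qquad s_i(y)=\imath_{U_i}(y)-\sum_{y'}W_{a(U_i)}(y'|X_i)\,\imath_{U_i}(y').$$
We have $\mathbb E\hat V=\mathbb E_{\bar\rho}v$. By (6), $\bar\rho$ is a feasible test channel of rate at most $R+\varepsilon$. Compactness therefore gives
$$\mathbb E\hat V\ge V/2\quad\text{for all sufficiently small }\varepsilon. \tag{9}$$

### C. Proof of Theorem 2, Part 2

Consider a closed-loop $\varepsilon$-code with $\varepsilon$ small, and let
$$Z=\ln\frac{P(X^n,Y^n|M)}{\prod_iQ_{A_i}(Y_i)q_i(X_i)}=\ln P(X^n|M)+\sum_i\ln\frac{W_{A_i}(Y_i|X_i)}{Q_{A_i}(Y_i)q_i(X_i)}.$$
For each message, the first denominator is a pmf of $(x^n,y^n)$, so $\mathbb Ee^{-Z}\le1$. Lemma 2 and (8) give $\mathbb EZ\le Kn\varepsilon$. Consequently $\mathbb E|Z|\le Kn\varepsilon+2$.

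The summands are bounded. Outside $F_i$, the $i$-th one equals $\imath_{U_i}(Y_{i,a(U_i)})-\ln\pi_{U_i}(X_i)$. Hence there is a function $\Phi$ of $(X^n,U^n)$ such that
$$|Z-\Phi-S|\le K\sum_i\mathbb 1_{F_i},\qquad S=\sum_is_i(Y_{i,a(U_i)}).$$
Lemma 3 now gives $\mathbb E|\Phi+S|\le Kn\varepsilon+2$.

Given $(X^n,U^n)$, the terms of $S$ are independent, centered and bounded. Jensen's inequality gives $\mathbb E|\Phi|\le\mathbb E|\Phi+S|$, so $\mathbb E|S|\le2\,\mathbb E|\Phi+S|$. Moreover $\mathbb ES^2\ge nV/2$ by (9), and $\mathbb ES^4\le Kn^2$. By Hölder's inequality,
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge c\sqrt n.$$
Thus $\varepsilon\ge c/\sqrt n$ for large $n$. ∎

### D. Perturbing the Measurements

For the rest of this section the code is open-loop, so $a(U_i)=A_i$. Let $\theta_i\in[0,\bar\theta]$ be functions of $(X^n,U^n)$, where $\bar\theta$ is small and nonrandom. For $\tau\in[0,1]$, define $\mathbb P_\tau$ by keeping the law of $(X^n,U^n)$ and drawing the $Y_i$ independently from
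$$W_{A_i}(y|X_i)\big(1-\tau\theta_is_i(y)\big).$$
The next lemma says that a code whose strategies survive this perturbation has paid for it in rate.

**Lemma 4.** There is a function $\omega$, with $\omega(\zeta)\to0$ as $\zeta\to0$, such that the following holds for small $\zeta$. If an open-loop $\varepsilon$-code has $\varepsilon\le\zeta$, $\bar\theta\le\zeta$ and $\frac1n\sum_i\mathbb P_\tau(F_i)\le\zeta$ for all $\tau$, then
$$\varepsilon\ge\frac1n\mathbb E\sum_i\theta_iv_i-\bar\theta\,\omega(\zeta).$$

*Proof.* See Appendix B. ∎

**Lemma 5.** Suppose that, given $(X^n,U^n)$, an event $E$ is decided by a tree that reads at most $\bar\theta^{-3}$ entries of $Y^n$. Suppose also that $\sum\theta_j^2v_j\le z$ along every path, for a constant $z$. Then for each $\kappa>1$,
$$\mathbb P_\tau(E)\le K_\kappa\big(\mathbb P(E)\,e^{\kappa z/2}\big)^{1-1/\kappa}.$$

*Proof.* Let $\Lambda$ be the product of the factors $1-\tau\theta_js_j(Y_j)$ over the distinct entries read. The conditional $\kappa$-th moment of each new factor is at most $\exp(\kappa(\kappa-1)\theta_j^2v_j/2+K_\kappa\bar\theta^3)$. Iterating along the tree gives $\mathbb E\Lambda^\kappa\le K_\kappa e^{\kappa(\kappa-1)z/2}$. Apply Hölder's inequality to $\mathbb P_\tau(E)=\mathbb E[\Lambda\mathbb 1_E]$. ∎

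The bound is concave in $\mathbb P(E)$, so it also holds for averages of probabilities.

### E. Lower Bounds in Theorem 1

We may assume $\varepsilon=O(\sqrt{\ln n/n})$. Fix $\alpha\in(0,1)$, $\delta>0$ and $\kappa\in(1,\alpha^{-2})$, and set
$$\theta_i=\alpha\sqrt{\frac{\ln n}{n(\hat V+\delta)}},\qquad \bar\theta=\sqrt{\frac{\ln n}{n\delta}}.$$
Lemmas 3 and 5, with $z=\alpha^2\ln n$, show that $\frac1n\sum_i\mathbb P_\tau(F_i)\to0$ uniformly in $\tau$. Since $\hat V/\sqrt{\hat V+\delta}\ge\sqrt{\hat V}-\sqrt\delta$, Lemma 4 gives
$$\varepsilon\ge\alpha\sqrt{\frac{\ln n}{n}}\Big(\mathbb E\sqrt{\hat V}-\sqrt\delta-o(1)\Big). \tag{10}$$
As $\hat V$ is bounded, (9) proves the claimed order.

For the constant, let $\hat\rho$ be the joint type of $(X^n,U^n)$. Conditioning on $\hat\rho=\rho$ does not change the law of the first table given $X^n$. So (6) applies to the conditional law, with average pmf $\bar\rho_\rho$, and gives
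$$G(\bar\rho_\rho)\ge\frac1nH(X^n|M,\hat\rho=\rho)\ge\sum_x\rho(x)\ln\frac1{P_X(x)}+\frac1n\ln\mathbb P(\hat\rho=\rho)-R-\varepsilon.$$
There are polynomially many types, and the $X$-marginal of $\hat\rho$ tends to $P_X$. Also $\mathbb E\|\bar\rho_{\hat\rho}-\hat\rho\|_1\to0$ by Lemma 3. Every subsequential limit in law of $\hat\rho$ is therefore a random test channel $\rho^*$ with
$$I(\rho^*)\le R\ \text{ a.s.},\qquad \mathbb E\,d(\rho^*)\le D,\qquad \mathbb E\,\Delta(\rho^*)\le C.$$

Under either hypothesis of the theorem, $\rho^*$ is almost surely optimal. With one action, $\Delta(\rho^*)=0$, so (2) and (4) give $d(\rho^*)\ge D$, and equality follows. In the other case, shift $(d(\rho^*),\Delta(\rho^*))$ by a fixed nonnegative vector so that its mean is $(D,C)$. It stays in the convex set of the theorem, so by extremality it equals $(D,C)$.

Hence $\liminf\mathbb E\sqrt{\hat V}\ge\sqrt V$. Let $\delta\to0$ and $\alpha\to1$ in (10). ∎

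*Remark.* In the multiplexed design of [2], $\hat X_i$ uses only measurements taken with action $A_i$. One may then replace $\hat V$ in $\theta_i$ by the contribution of that action. Under the same extremality hypothesis, the proof gives the lower constant $\min_{\rho\ \rm optimal}\sum_a\sqrt{V_a(\rho)}$, where $V_a(\rho)=\mathbb E_\rho[v\,\mathbb 1_{\{A=a\}}]$. This exceeds $\sqrt V$ if every optimal test channel has two positive terms.

### F. Lower Bounds in Theorem 3

For a tight representative $u$, let $B_y(u)$ be the set of reconstructions that minimize the expected distortion under $p_u(\cdot|y)$. If $a(t)=a(u)$, then
$$\gamma(t,\pi_u)=\lambda\sum_x\pi_u(x)\big(d_t(x)-d_u(x)\big)\ge0.$$
Hence $[t]=u$ exactly when $t(y)\in B_y(u)$ for all $y$. It follows that $F_i$ is the union over $y$ of the events
$$F_{i,y}=\{y\in\mathcal Y_{A_i}\}\cap\{U_i\text{ is not tight, or }T_i(y)\notin B_y(U_i)\}.$$
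Given $(X^n,U^n)$, each is decided by the tree for $\hat X_i$ with $Y_i$ fixed to $y$.

*Worst-case locality.* We may assume $\varepsilon\le\ell^{-1/4}$. Take all $\theta_i=\bar\theta=\sqrt{\ln\ell/(8\ell\max v)}$. Lemmas 3 and 5, with $\kappa=2$ and $z=(\ln\ell)/8$, give $\frac1n\sum_i\mathbb P_\tau(F_i)\le K\ell^{-1/16}$. By Lemma 4 and (9), $\varepsilon\ge\bar\theta V/4$ for large $\ell$.

*Average locality.* Let $\nu_i$ be the posterior of $X_i$ given $(M,Y_{\sim i})$. By (5),
$$\sum_i\mathbb E\,\gamma(T_i,\nu_i)=\sum_i\mathbb E\,\varphi_{T_i}(X_i)-\sum_iH(X_i|M,Y^n)\le\Gamma.$$
The zeros of $\gamma$ are positive pmfs. Therefore $(\nu_iW_{A_i})(y)\ge c$ for all $y\in\mathcal Y_{A_i}$, except on events whose probabilities sum to at most $Kn\varepsilon$.

Let $n_i(y)$ be the number of other entries that the $i$-th tree reads when $Y_i=y$, with $n_i(y)=0$ for $y\notin\mathcal Y_{A_i}$. It is a function of $(M,Y_{\sim i})$, and
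$$\sum_i\mathbb E\sum_y(\nu_iW_{A_i})(y)\,n_i(y)\le n\ell.$$
For $L\ge1$, Markov's inequality gives $\frac1n\sum_i\mathbb P(n_i(y)>L\ell)\le K(\varepsilon+1/L)$.

The event $F_{i,y}\cup\{n_i(y)>L\ell\}$ is decided within $L\ell$ reads. Take all $\theta_i=\bar\theta=(L\ell)^{-1/2}$. Lemmas 3 and 5, with $\kappa=2$ and $z=\max v$, give
$$\frac1n\sum_i\mathbb P_\tau(F_i)\le K\sqrt{\varepsilon+1/L}.$$
Fix $L$ large. If $\varepsilon$ is below a suitable constant, Lemma 4 and (9) give $\varepsilon\ge V/(4\sqrt{L\ell})$. Otherwise the bound is immediate. ∎

## V. Code Design

The following lemma lets us use random codes that slightly exceed the budgets.

**Lemma 6.** Suppose a random code of length $n$ exceeds each bound in (1) by at most $e_n$, where $\ln n\le e_n\le n$. Appending $\lceil Ke_n\rceil$ source symbols and $O(e_n)$ nats gives a deterministic code that satisfies (1). Open-loop codes remain open-loop, and the average locality grows by at most $o(1)$.

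*Proof.* By Carathéodory's theorem, a mixture of four deterministic codes has the same expected distortion, cost and number of reads. Send the appended symbols verbatim and use the free action on them. Since $\max P_X<1$, they can select among the four codes with probabilities accurate to $n^{-2}$. They add no distortion or cost, while they raise the budgets by at least $KDe_n$ and $KCe_n$. ∎

To obtain a prescribed blocklength, we start from a correspondingly shorter code.

### A. A Component Code

Fix an optimal $\rho$ and put $I_0=I(T;Y|A)>0$. The following version of the two-stage code of [1] has length $m$ and a margin $0\le\sigma=o(m)$.

- **Selection.** Let $k$ be the largest deviation of a letter count from its mean, over all prefixes of $X^m$. Put $w=\lceil(k+|\mathcal T|)/\min P_X\rceil$ and $N=m-K_0w$, where $K_0$ is an integer with $K_0R\ge2\ln2$. For each letter $x$, select its first $\sum_t\lfloor N\rho(x,t)\rfloor$ occurrences. The selected set contains $[1,N-w]$ and lies in $[1,N+w]$, so $w$ and $2w$ further bits describe it. Other positions get the free action and an arbitrary estimate.

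- **Action coding.** Draw $e^{NI(X;A)+O(\ln m)}$ action sequences i.i.d. from $\rho_A$. Send the index of the first whose joint counts with the selected letters are $\sum_{t:a(t)=a}\lfloor N\rho(x,t)\rfloor$.

- **Source coding.** For each action sequence, draw $e^{NI(X;T|A)+O(\ln m)}$ strategy sequences from $\prod_i\rho(t_i|a_i)$, grouped in bins of size $B=\lceil e^{NI_0-\sigma}\rceil$. The *true* codeword is the first with joint counts $\lfloor N\rho(x,t)\rfloor$. Send its bin index.

If $N<m/2$ or a search fails, the encoder sends a failure flag and the free action is used throughout. Hoeffding's inequality and the usual type estimates bound the probability of this by $e^{-cm}$. Define the *score* of a codeword as $\sum_i\imath_{t_i}(Y_i)$, summed over the selected positions. We use three properties.

**(P1)** The message takes at most $e^{mR+\sigma+O(\ln m)}$ values, since $NR+2w\ln2\le mR$. Doob's inequality gives $\mathbb Ew=O(\sqrt m)$. A decoder that applies the true codeword therefore has expected distortion at most $mD+O(\sqrt m)$ and cost at most $mC$.

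**(P2)** Given the source and the codebooks, the true score is a sum of independent bounded terms. Its mean is $NI_0+O(1)$ and its variance is at most $mV(\rho)$. An independently drawn codeword reaches a score $z$ with probability at most $e^{-z}$, because $\sum_t\rho(t|a)e^{\imath_t(y)}=1$.

**(P3)** Attach i.i.d. auxiliary randomness to the codewords. Consider a test that may depend on the source, the table, the action sequence and the randomness attached to the true codeword. Suppose an independently drawn codeword, with its own attached randomness, passes with conditional probability at most $\delta$. Then some false member of the bin passes with probability at most $2B\delta$.

To verify (P3), let $f$ be the probability that a codeword has the required counts. The probability that $j$ is the true index and that a given $j'\ne j$ passes is at most $f(1-f)^{\max(j-2,0)}\delta$. Sum over $j'$ in the bin of $j$, and then over $j$.

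### B. Open-Loop Codes

The ordinary decoder accepts a member of the bin whose score is at least $\ln B+\ln^3m$.

Choose $\rho$ with $V(\rho)=V$, fix $\delta>0$, and set $\sigma=\sqrt{(V+\delta)m\ln m}$. By (P2), (P3) and Bernstein's inequality, decoding fails with probability $O(m^{-1/2})$. The excess distortion is thus $O(\sqrt m)$. Lemma 6 gives
$$R_n^{\rm ol}\le R+(1+o(1))\sqrt{V\ln n/n}.$$
This completes Theorem 1. Since $R^{\rm loc}(\ell)\le R^{\rm ol}_\ell$, it also gives the worst-case upper bound of Theorem 3. ∎

### C. Closed-Loop Codes

We prove part 1 of Theorem 2. Take $\rho$ and $b$ as in its hypothesis, and write $I_b=I(T;Y_b)>I_0$.

Divide the source into a main block of length $m$, followed by $J=\lceil\ln n\rceil$ segments of length $m'=\lceil\sqrt n\rceil$. Encode the main block with margin zero. To *each* strategy codeword of the main code, attach independent component codebooks for all segments, with margin $m'^{2/3}$. Encode the segments with the codebooks attached to the true main codeword. The whole message has $nR+o(\sqrt n)$ nats. Flags have negligible probability.

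A segment measured entirely with action $b$ can be used to test a main candidate. Interpret the segment's message in that candidate's codebooks. This gives a bin of at most $2e^{N'I_0}$ strategy sequences, where $N'\ge m'/2$ is the segment's value of $N$. The candidate *passes* if one of these sequences satisfies
$$\sum_i\ln\frac{(\pi_{t_i}W_b)(Y_{i,b})}{(P_XW_b)(Y_{i,b})}\ge N'\,\frac{I_b+I_0}2.$$

The true candidate passes with probability at least $1-e^{-cm'}$. For a false candidate, each sequence in the bin is i.i.d. with law $\rho_T$ and independent of the measurements. The exponential of the left side then has mean one. So a false candidate passes with probability at most
$$2e^{-N'(I_b-I_0)/2}\le e^{-\xi m'},\qquad \xi=(I_b-I_0)/5,$$
for large $n$. These bounds multiply across segments, because the attached codebooks are independent.

The decoder first takes the actions of the main block. It then proceeds through stages $j=0,1,\dots,J$. At stage $j$ it has measured the first $j$ segments with action $b$. It accepts a main candidate that passes these $j$ segments and has score at least
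$$\ln B+\ln^3m-j\xi m'.$$
After acceptance, it uses that candidate's codebooks to run the remaining segments as ordinary open-loop codes. On the $j$ segments used for testing it outputs arbitrary estimates. All measurements are taken in the order of their positions.

By (P2) and (P3), a false candidate is accepted with probability at most $2(J+1)e^{-\ln^3m}$. By Hoeffding's inequality, the true candidate is unacceptable at stage $j\ge1$ with probability at most $e^{-cj^2}+Je^{-cm'}$. Hence the expected number of segments used for testing is $O(1)$, and the main block fails with probability $O(1/n)$.

Each tested segment adds $O(\sqrt n)$ to the distortion and cost. Each ordinary segment adds $O(\sqrt{m'})$ in expectation. Both budgets are therefore exceeded by $O(\sqrt n)$, and Lemma 6 completes the proof. ∎

### D. Codes with Small Average Locality

Take independent component codes of length $m$ and margin zero. Put $J=\lceil\ln m\rceil$, and arrange the blocks in an array whose side in direction $j$ is $2^j$, for $j=2,\dots,J$.

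Let $l=\lceil K_1\sqrt m\rceil$, with $K_1$ a large constant. Give every codeword independent uniform labels, the $j$-th having $jl$ bits. Send the first label of each true codeword. For $j\ge2$ and each line in direction $j$, send the modulo-two sum of the $j$-th labels of its true codewords. This adds
$$l\Big(1+\sum_{j\ge2}j2^{-j}\Big)=O(\sqrt m)$$
bits per block.

The level-$j$ test accepts a candidate that has the correct $j$-th label and a score of at least $\ln B+\ln^3m-jl\ln2$. Procedure 1 reads a block and applies the level-1 test. Procedure $j$ first runs procedure $j-1$ on the block. If that fails, it runs procedure $j-1$ on the other blocks of its line in direction $j$. If all of these succeed, it recovers the missing label and applies the level-$j$ test. To output $\hat X_i$, the decoder runs procedure $J$ on the block containing $i$.

There are $e^{O(\ln^2m)}$ blocks. By (P3), the probability that some flag is raised, or that some false candidate passes a test with the correct label, is at most $e^{-\ln^3m+O(\ln^2m)}$. This is negligible even when multiplied by the total length. We may therefore analyze the procedures as if only true codewords were tested.

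Let $f_j$ be the failure probability of procedure $j$, and $g_j$ the expected number of blocks that it reads. For $K_1$ large, Hoeffding's inequality shows that the true score misses the level-$j$ threshold with probability at most $\frac12 4^{-j-2}$.

Along a line in direction $j$, the runs of procedure $j-1$ involve disjoint sets of blocks, so they are independent. Thus $g_1=1$ and, for $j\ge2$,
$$f_j\le\tfrac12 4^{-j-2}+2^jf_{j-1}^2,\qquad g_j\le g_{j-1}(1+2^jf_{j-1}).$$
By induction $f_j\le4^{-j-2}$. Hence $g_J\le2$ and $f_J\le1/m$.

The average locality is at most $2m+o(1)$. The excess rate and distortion per symbol are $O(m^{-1/2})$. Lemma 6, with $m=\lfloor\ell/3\rfloor$, completes the proof of Theorem 3. ∎

## VI. Examples

In both examples, action $0$ is free and always returns an erasure $\mathrm e$. Action $1$ costs one, and returns $\mathrm e$ with probability $p\in(0,1)$ and $X$ otherwise. We take $0<C<1$.

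Condition (S1) holds, and so does (N2). Indeed, an unerased output determines $X$ and a tight strategy reconstructs it without distortion, so $\pi_t$ is determined by $a(t)$ and $t(\mathrm e)$.

### A. A Source with an Irrelevant Letter

The source of [2, Section V] has $k\ge2$ equiprobable relevant letters and one irrelevant letter of probability $q\in(0,1)$. An error costs one on a relevant letter and nothing on the irrelevant one.

**Proposition 1.** For this source, if $D>0$ and $R(D,C)>0$, then
$$R_n^{\rm ol}-R=\Theta\big(\sqrt{\ln n/n}\big),\qquad R_n^{\rm cl}-R=\Theta\big(1/\sqrt n\big).$$

*Proof.* The proof of Lemma 1 uses (S3) only through $R>0$, so the lemma applies. Since $\gamma$ is concave in $(r,Q_1)$, we may average these variables over permutations of the relevant letters and take them symmetric.

A tight strategy with action $a$ has a relevant letter $u=t(\mathrm e)$. Its posterior is
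$$\pi_{a,u}(x)=w_a(x)e^{-\lambda d(x,u)},\qquad w_0\propto e^{-r},\quad w_1\propto e^{-r/p}Q_1^{-(1-p)/p}.$$
The functions $w_a$ are symmetric, so no $\pi_{a,u}$ is symmetric.

Every optimal test channel uses action $1$. Otherwise, measuring independently with probability $C$ would multiply its rate by $1-C(1-p)$ without raising its distortion. Since $Q_1$ is symmetric and $\pi_{1,u}W_1$ is not, $I(T;Y|A)>0$. This proves (S3).

With $b=1$,
$$I(T;Y_b)-I(T;Y|A)=(1-p)\big[I(X;A)+\mathbb P(A=0)\,I(X;T|A=0)\big].$$
Here $\mathbb P(A=0)\ge1-C$. If the bracket vanished, some $\pi_{0,u}$ would equal the symmetric pmf $P_X$. So part 1 of Theorem 2 applies.

It remains to check (N1). If $\pi_{0,u}=\pi_{1,u'}$, then $u=u'$ and $w_0=w_1$, which forces $Q_1(x)\propto w_1(x)$ on $\mathcal X$. But an optimal test channel satisfies
$$Q_1(x)=(1-p)\,w_1(x)\sum_u\rho(u|A=1)e^{-\lambda d(x,u)}.$$
The sum equals one at the irrelevant letter and is smaller at some relevant letter, a contradiction. ∎

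### B. A Degenerate Binary Source

Let $X$ be a uniform bit, with Hamming distortion. Put $s=C(1-p)$ and $\delta=D/(1-s)$, and assume $0<\delta<1/2$.

**Proposition 2.** For this source, $R_n^{\rm cl}-R=O(\ln n/n)$, whereas $R_n^{\rm ol}-R=(1+o(1))\sqrt{V\ln n/n}$ with
$$V=Cp(1-p)\big[(1-\delta)\ln^2(2-2\delta)+\delta\ln^2(2\delta)\big].$$

*Proof.* If a feasible test channel reveals $X$ with probability $s'\le s$, Fano's inequality gives
$$I(\rho)\ge(1-s')\big[\ln2-h(D/(1-s'))\big].$$
Hence $R=(1-s)I_1$, where $I_1=\ln2-h(\delta)$. Equality requires that $s'=s$, that $X$ be uniform given $A=1$, and that each posterior have error probability $\delta$. These conditions are attainable, and they give (S3) and the value of $V$.

Near $(D,C)$, the function $R(\cdot,\cdot)$ is affine only along segments of constant $\delta$, and it is not constant on them. So the extremality hypothesis of Theorem 1 holds.

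For the closed-loop code, draw $e^{nI_1+O(\ln n)}$ uniform binary codewords, in bins of size $B=\lceil e^{nsI_1}\rceil$. Send the bin of the first codeword at distance $\lfloor n\delta\rfloor$ from $X^n$.

The decoder measures positions in order. A candidate's score gains $\ln(2-2\delta)$ for an agreement, $\ln2\delta$ for a disagreement, and zero for an erasure. The decoder stops measuring when some candidate reaches $\ln B+2\ln n$, and outputs that candidate at all unrevealed positions. For an independent codeword, the exponential of the score is a martingale of mean one. The maximal inequality and the argument for (P3) bound the probability of a false acceptance by $2/n^2$.

The true error pattern is uniform among patterns of its weight. By Hoeffding's inequality, the true crossing time $\tau$ lies within $K\sqrt{n\ln n}$ of $Cn$, except with probability $O(n^{-2})$. Clip $\tau$ to this window.

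Consider the running sum of any bounded function of the erasure and error indicators, centered at its unconditional mean. Its expectation at the start of the window is zero. Inside the window, the conditional mean of each increment has expected magnitude $O(n^{-1/2})$, because the number of errors so far has standard deviation $O(\sqrt n)$ and $C<1$. The stopped sum therefore has mean $O(\sqrt{\ln n})$.

Applied to the score, this gives $\mathbb E\tau=Cn+O(\ln n)$. Applied to the number of revealed errors, it gives an expected distortion of
$$n\delta-\delta(1-p)\mathbb E\tau+O(\ln n)=nD+O(\ln n).$$
Lemma 6 finishes the proof. ∎

## VII. Conclusion

Under (S1)–(S3), open-loop action-dependent source coding has redundancy of order $\sqrt{\ln n/n}$, and redundancy $\varepsilon$ requires order $\varepsilon^{-2}$ reads per symbol on average. Closed-loop actions reduce the blocklength redundancy to $O(1/\sqrt n)$ when a more informative action is available, and this order is optimal in nondegenerate problems.

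We have not determined the constants in Theorems 2 and 3, or whether (N2) is needed. The codes are random constructions, and no claim is made about their running time.

## Appendix A: Proof of Lemma 1

Extend $G$, $d$ and $\Delta$ homogeneously to nonnegative arrays $\rho$. The function $G$ is concave and continuous. Its maximum over feasible test channels is $H(P_X)-R$.

By (S2), there is a strictly positive test channel that meets both budgets strictly: perturb a lossless description that uses the free action. Lagrange duality therefore gives $r$ and $\lambda,\mu\ge0$. By homogeneity they satisfy (2) and
$$\sum_{x,t}\rho(x,t)\big[r(x)+\lambda d_t(x)+\mu\Delta(a(t))\big]\ge G(\rho)\quad\text{for all }\rho\ge0. \tag{11}$$
If $\lambda=0$, applying (11) to a single free strategy gives $R\le-\mu C$, contrary to $R>0$.

Fix $a$ and restrict (11) to pmfs on strategies with action $a$. For these,
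$$I(X;Y)=\inf_Q\mathbb E\,D_{KL}(W_a(\cdot|X)\|Q),$$
where $Q$ ranges over positive pmfs on $\mathcal Y_a$. So (11) reads
$$\min_\rho\sup_Q\big[\mathbb E_\rho\varphi_T(X)-H(X|T,Y)\big]\ge0.$$
The bracket is continuous, convex in $\rho$ and concave in $Q$, and $\rho$ ranges over a compact convex set. Sion's minimax theorem [18] exchanges the two optimizations. Point masses $\rho$ show that $D_{KL}(W_a(\cdot|x)\|Q)$ is bounded along a maximizing sequence. That sequence has a positive limit point $Q_a$, for which $\gamma\ge0$.

Now suppose $\gamma(t,\pi)=0$, and extend $\gamma(t,\cdot)$ homogeneously. If $\pi(x)=0$, adding mass $\delta$ at $x$ raises the conditional entropy by at least $c\delta\ln(1/\delta)-O(\delta)$, through the output $y_a$. The linear term changes by $O(\delta)$, so $\gamma$ becomes negative. Hence $\pi$ is positive.

The gradient of $\gamma(t,\cdot)$ therefore vanishes at $\pi$, which is (3). Consequently, for any pmf $\pi'$, the value $\gamma(t,\pi')$ is the average over $y\sim\pi'W_a$ of the divergence between the posteriors under $\pi'$ and under $\pi$. The term $y=y_a$ vanishes only if $\pi'=\pi$. ∎

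## Appendix B: Proof of Lemma 4

Here $o(1)$ denotes a quantity that tends to zero with $\zeta$, uniformly in the code, $n$ and $\tau$. Take $\zeta$ small enough that $|\theta_is_i|\le1/2$.

Under $\mathbb P_\tau$, let $\nu_i$ and $\beta_i$ be the conditional pmfs of $X_i$ and of $Y_i$ given $(M,Y_{\sim i})$. The conditional joint law of $(X_i,Y_i)$ is within $O(\bar\theta)$ of $\nu_i(x)W_{A_i}(y|x)$. Also $T_i$ is a function of $(M,Y_{\sim i})$.

We first show that $\nu_i$ is usually close to $\pi_{T_i}$. By uniform continuity of entropy,
$$\sum_i\mathbb E_\tau H_{\nu_i,A_i}(X|Y)\ge\sum_iH_\tau(X_i|M,Y^n)-n\,o(1)\ge H_\tau(X^n|M,Y^n)-n\,o(1).$$
The perturbed and unperturbed measurements can be coupled so that they differ at each position with probability $O(\bar\theta)$. Fano's inequality then gives
$$H_\tau(X^n|M,Y^n)\ge H(X^n|M,Y^n)-n\,o(1).$$
Outside $F_i$ we have $\varphi_{T_i}=\varphi_{U_i}$, and the law of $(X^n,U^n)$ does not depend on $\tau$. Therefore
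$$\sum_i\mathbb E_\tau\varphi_{T_i}(X_i)=\sum_i\mathbb E\,\varphi_{T_i}(X_i)+O(n\zeta).$$
With (5), these estimates yield
$$\frac1n\sum_i\mathbb E_\tau\gamma(T_i,\nu_i)\le\frac\Gamma n+o(1)=o(1).$$

The continuous function $\gamma(t,\cdot)$ can vanish only at $\pi_t$. By compactness, $\frac1n\sum_i\mathbb E_\tau\|\beta_i-\pi_{T_i}W_{A_i}\|_1=o(1)$. For each $t$, the function
$$\beta\mapsto\sum_y\beta(y)\Big|\ln\frac{\beta(y)}{(\pi_tW_{a(t)})(y)}\Big|$$
is continuous on the simplex and vanishes at $\pi_tW_{a(t)}$. Replacing $T_i$ by $U_i$ changes the logarithm by at most $K\mathbb 1_{F_i}$. Hence
$$\frac1n\sum_i\mathbb E_\tau\Big|\ln\frac{\beta_i(Y_i)}{(\pi_{U_i}W_{A_i})(Y_i)}\Big|=o(1). \tag{12}$$

Now let
$$\Psi(\tau)=\mathbb E_\tau\ln\frac{\mathbb P_\tau(Y^n|M)}{\prod_iQ_{A_i}(Y_i)}.$$
The support of $\mathbb P_\tau$ does not depend on $\tau$, so this function is differentiable. Differentiate the product channel one factor at a time. Since $\sum_yW_{A_i}(y|X_i)s_i(y)=0$, all terms of the logarithm that do not involve the $i$-th output cancel. This leaves
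$$\Psi'(\tau)=-\sum_i\mathbb E_\tau\Big[\theta_i\sum_yW_{A_i}(y|X_i)\,s_i(y)\ln\frac{\beta_i(y)}{Q_{A_i}(y)}\Big].$$

If $\beta_i$ is replaced by $\pi_{U_i}W_{A_i}$, the inner sum becomes $v_i$. The original channel is at most twice the perturbed one, so (12) bounds the total error of this replacement by $n\bar\theta\,o(1)$. Thus
$$\Psi'(\tau)\le-\mathbb E\sum_i\theta_iv_i+n\bar\theta\,o(1).$$
Integrate over $[0,1]$, and use $\Psi(1)\ge0$ and $\Psi(0)=\Psi\le n\varepsilon$. ∎
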